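# How Many Outliers Can the Scalar-Invariant Spatial-Sign Test Resist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar-invariant spatial-sign test of Feng and Sun rests on a diagonal version of the Hettmansperger–Randles estimator. We determine which biases a fraction $\epsilon$ of outliers can produce in this estimator under high-dimensional elliptical distributions. For normal data with unit variances, they form the unbounded set
$$\frac1p\sum_{k=1}^p\frac{\delta_k^2}{\epsilon+\delta_k^2}\le\frac{\epsilon}{1-\epsilon}.$$
The same set consists of the shifts that outliers can hide from the sign statistic with full-sample scales. A shift in $s$ of the $p$ variables, however large, therefore has power breakdown point at most $s/(p+s)$, whereas with known scales the value approaches $1/2$. For the original leave-two-out statistic we prove a nearly matching result, whose negative part holds in finite samples.

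## 1 Introduction

Let $X_1,\dots,X_n$ be observations in $\mathbb R^p$, most of which come from a distribution centered at $\theta$. The hypotheses of interest are
$$H_0:\theta=0\quad\text{versus}\quad H_1:\theta\ne0,$$
and $p$ may exceed $n$. Wang, Peng and Li (2015) based a test on the directions $X_i/\|X_i\|$. Feng and Sun (2016) removed its dependence on the units of the variables by estimating a location and a diagonal scale matrix jointly, in the manner of Hettmansperger and Randles (2002). The same estimator underlies the two-sample test of Feng, Zou and Wang (2016), the max-type test of Liu et al. (2024) and other procedures surveyed by Feng (2026). Their robustness is established for heavy-tailed radii. This leaves open how much of the resistance of spatial signs to outliers survives the estimation of the scales.

The two neighboring cases are classical. Without standardization, the spatial median has breakdown point $1/2$ (Lopuhaä and Rousseeuw 1991), and its maximum bias is known (Croux, Haesbroeck and Rousseeuw 2002). With a full scatter matrix, monotone M-estimators have breakdown point at most about $1/p$ (Maronna 1976; Dümbgen and Tyler 2005). A breakdown point, however, does not say how many variables are affected or which alternatives can be hidden. The latter is measured by the power breakdown function of He, Simpson and Portnoy (1990), the least contamination that brings a test functional to its null value. Ke and Avella Medina (2026) computed finite-sample analogues for univariate M-estimators, with upper and lower bounds when the scale is estimated. We know of no such result for the diagonal estimator.

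Here we find its whole bias region in closed form, for general radial distributions and without moment conditions. The region shows that outlying rows can be traded for columns: under normality, a fraction $\epsilon$ of the observations controls a fraction $\epsilon/(1-\epsilon)$ of the variables, and heavy tails increase this fraction. We never assume that the estimating equations have a unique solution. The appendix contains the proofs.

## 2 Robustness of the High-Dimensional Test

### 2.1 The estimator and the test statistics

Write $U(x)=x/\|x\|$, with $U(0)=0$. A *solution* is a vector $\hat\theta$ and a positive diagonal matrix $\hat D$ for which the signs $U_i=U(\hat D^{-1/2}(X_i-\hat\theta))$ satisfy
$$\sum_{i=1}^nU_i=0,\qquad \sum_{i=1}^nU_{ik}^2=\frac np\quad(k=1,\dots,p).\tag{1}$$
Summing over $k$ shows that no $X_i$ equals $\hat\theta$. Hence $\hat\theta$ is the average of the $X_i$ with weights proportional to $\|\hat D^{-1/2}(X_i-\hat\theta)\|^{-1}$.

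The matrix $(U_{ik}^2)$ has prescribed row and column sums, as in matrix scaling; see Franks and Moitra (2020) for the corresponding view of Tyler's estimator. An outlying row carries mass one and a column holds only $n/p$, so one row can fill $p/n$ columns.

The statistic of Feng and Sun is
$$R_n=\frac{2}{n(n-1)}\sum_{i<j}U(\hat D_{ij}^{-1/2}X_i)^TU(\hat D_{ij}^{-1/2}X_j),$$
where $(\hat\theta_{ij},\hat D_{ij})$ solves (1) for the sample without $X_i$ and $X_j$. Their test rejects when $R_n>z_\alpha\hat\sigma_n$. The estimate $\hat\sigma_n$ is computed from the centered signs and is at most $\{2/(n(n-1))\}^{1/2}$.

Let $\tilde R_n$ be the same statistic with the full-sample $\hat D$ in every term. Both are sample versions of one functional, the squared norm of the mean standardized sign.

### 2.2 Asymptotic results

The first $N=n-m$ observations are independent copies of an elliptical vector,
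$$X_i=\theta+\xi_iD^{1/2}Z_i,\qquad Z_i=\sqrt p\,R^{1/2}u_i.$$
Here $D=\mathrm{diag}(d_1,\dots,d_p)$, $R$ is a correlation matrix, $u_i$ is uniform on the unit sphere, and $\xi_i>0$ is independent of $u_i$. The other $m$ observations are outliers. They are arbitrary and may depend on the clean ones. As $n\to\infty$, we assume:

- **(C1)** $m/n\to\epsilon\in(0,1/2)$;
- **(C2)** $\xi_1$ converges in distribution to a variable $\xi$ with values in $(0,\infty)$;
- **(C3)** $\log p=o(n)$ and $\lambda_{\max}(R)\log n=o(p)$.

Condition (C2) holds with $\xi=1$ for normal data, and it covers all fixed normal scale mixtures, including the $t$ distributions. Condition (C3) follows from the assumptions of Feng and Sun whenever $\log n=o(p)$.

For $c\ge0$, put
$$g(c)=E\frac{c}{\sqrt{c^2+\xi^2}},\qquad h(c)=E\frac{c^2}{c^2+\xi^2}.$$
Let $c_\epsilon$ be the root of $g(c)=\epsilon/(1-\epsilon)$, and define
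$$\rho_\epsilon=\epsilon+(1-\epsilon)h(c_\epsilon),\qquad \kappa_\epsilon=c_\epsilon^2\,\frac{1-\rho_\epsilon}{\rho_\epsilon},\qquad \Psi_\epsilon(\delta)=\frac1p\sum_{k=1}^p\frac{\delta_k^2}{\kappa_\epsilon d_k+\delta_k^2}.$$
For normal data, $\rho_\epsilon=\epsilon/(1-\epsilon)$ and $\kappa_\epsilon=\epsilon$. In general $g^2\le h<g$ on $(0,\infty)$, so
$$\epsilon/(1-\epsilon)\le\rho_\epsilon<2\epsilon,$$
with equality on the left only for constant $\xi$.

The first theorem identifies the bias region as $\{\Psi_\epsilon\le\rho_\epsilon\}$.

**Theorem 1.** *Assume (C1)–(C3) and fix $\gamma>0$.*

*(i) With probability tending to one, every solution for every choice of outliers satisfies $\Psi_\epsilon(\hat\theta-\theta)\le\rho_\epsilon+\gamma$.*

*(ii) Let $y=y_n$ be nonrandom with $\Psi_\epsilon(y-\theta)\le\rho_\epsilon-\gamma$. With probability tending to one, for every $\eta>0$ there are outliers such that (1) has a solution with $\hat\theta=y$, and every solution has $\|\hat\theta-y\|\le\eta$.*

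No bound on $y$ is required. The outliers can thus assign arbitrary values to any $(\rho_\epsilon-\gamma)p$ coordinates of the estimate. By (i), no fraction larger than $\rho_\epsilon$ can be driven to infinity.

The same region determines the power breakdown of the sign statistic.

**Theorem 2.** *Assume (C1)–(C3) and fix $\gamma>0$. The following statements hold with probability tending to one.*

*(i) If $\Psi_\epsilon(\theta)\ge\rho_\epsilon+\gamma$, then $\tilde R_n$ exceeds a positive constant for all outliers and all solutions.*

*(ii) If $\Psi_\epsilon(\theta)\le\rho_\epsilon-\gamma$, then there are outliers and a solution for which $\tilde R_n=-1/(n-1)$.*

For any nonnegative critical values tending to zero, the test therefore rejects in case (i) and accepts in case (ii).

Choosing another solution does not protect against (ii). Call a rule for selecting solutions *equivariant* if translating the data translates $\hat\theta$ and leaves $\hat D$ unchanged. The iteration of Feng and Sun, started from the sample means and variances, has this property. By Theorem 1(ii), the outliers can force $\|\hat\theta\|\le\eta$ for any such rule. After the arbitrarily small translation of all data by $-\hat\theta$, the rule itself gives $\tilde R_n=-1/(n-1)$.

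We next turn to $R_n$. Part (i) below is deterministic and needs none of (C1)–(C3). Let $1_S$ be the indicator vector of a set $S$ of variables.

**Theorem 3.** *(i) Let $|S|=s$ and $3\le m\le n/2$, and suppose that*
$$\beta=\frac{(n-2)s}{(m-2)p}<1.$$
*Let $x_1,\dots,x_n\in\mathbb R^p$ have $L=\max_{i,j}\|x_i-x_j\|_\infty>0$ and $\ell=\min_{i,\,k\notin S}|x_{ik}|>0$. Let $\zeta_i=\pm1$ for $m$ indices and $\zeta_i=0$ for the rest. For $\mu$ supported on $S$, let $R_n(\mu)$ be computed by an equivariant rule from the data $x_i+\mu+T\zeta_i1_S$, where $T\ge2L$. Whenever the statistic is defined, $\hat\sigma_n$ does not depend on $\mu$, and*
$$|R_n(\mu)-R_n(0)|\le\frac{16L}{\ell}\sqrt{\frac{\beta}{1-\beta}}\;\frac{\|\mu\|_\infty}{T}.$$

*(ii) Assume (C1)–(C3) with $\epsilon<1-2^{-1/2}$, and fix $\gamma>0$. Suppose that $|\theta_k|/\sqrt{d_k}\ge K_n\to\infty$ for at least $(\rho_\epsilon+\gamma)p$ indices. Then, with probability tending to one, $R_n$ exceeds a positive constant for all outliers and all solutions.*

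By (i), large errors in about $ns/p$ rows make the statistic take essentially the same value with and without the shift. The errors may have symmetric random signs, so that $H_0$ remains true at $\mu=0$. No recalibration can then make the test both valid and powerful.

For normal data and a strong shift in a fraction $\pi<\sqrt2-1$ of the variables, Theorem 3 places the failure of $R_n$ between $\epsilon=\pi/(1+\pi)$ and $\epsilon=\pi$. We do not determine its exact position in this interval. The exact threshold of Theorem 2 is for $\tilde R_n$.

For comparison, consider the spatial median with scales that do not come from (1). The first assertion below is a high-dimensional form of its known maximum bias.

**Proposition 1.** *Assume (C1)–(C3). Let $\check\theta$ minimize $\sum_i\|\check D^{-1/2}(X_i-t)\|$ over $t$, and let $\Delta$ be the supremum of $p^{-1}\|D^{-1/2}(\check\theta-\theta)\|^2$ over all outliers. If $\check D=D$, then $\Delta\to c_\epsilon^2$ in probability. If $\check D$ consists of the squared median absolute deviations of the columns, then $\Delta=O_p(1)$.*

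Since $c_\epsilon^2/(\kappa_\epsilon+c_\epsilon^2)=\rho_\epsilon$, Jensen's inequality shows that the ball $p^{-1}\|D^{-1/2}\delta\|^2\le c_\epsilon^2$ lies in $\{\Psi_\epsilon\le\rho_\epsilon\}$. The boundaries meet only where all $\delta_k^2/d_k$ are equal. Estimating the scales by (1) thus loses robustness in every other direction.

The second assertion shows that scalar invariance does not force an unbounded region. Quantile-based scales have been proposed by Feng and Wang (2026) for another reason, namely strong correlation.

## 3 Numerical Comparison

Take normal data with a fraction $\pi$ of the variables shifted by $t$ standard deviations. By Theorem 2 and the proof of Proposition 1, the power breakdown points are the positive roots of
$$\epsilon^2+(1+\pi)t^2\epsilon=\pi t^2\quad\text{(scales from (1))},\qquad \epsilon^2+2\pi t^2\epsilon=\pi t^2\quad\text{(known scales)}.$$
When the variances are equal, the second equation describes the test of Wang, Peng and Li. Table 1 evaluates the roots at the two sparsity levels used by Feng and Sun. The entries are limiting values, not simulation results.

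**Table 1.** Power breakdown points (%).

| $\pi$ | Scales | $t=0.1$ | $t=0.5$ | $t=1$ | $t=3$ | $t\to\infty$ |
|---|---|---|---|---|---|---|
| 0.05 | from (1) | 1.8 | 4.1 | 4.6 | 4.7 | 4.8 |
| 0.05 | known | 2.2 | 10.0 | 17.9 | 35.8 | 50.0 |
| 0.5 | from (1) | 6.4 | 21.3 | 28.1 | 32.5 | 33.3 |
| 0.5 | known | 6.6 | 25.0 | 36.6 | 47.5 | 50.0 |

The loss is small for weak shifts and about tenfold for strong sparse ones.

Theorem 3(i) applies directly at the sample sizes of Feng and Sun. For $\pi=0.05$, five rows out of 50, or seven out of 100, erase the shift. For $(n,p)=(50,1000)$, three rows erase any shift in 20 variables.

## 4 Appendix

### 4.1 Preliminary lemmas

By rescaling we take $D=I_p$. Put $Y_i=X_i-\theta$. Squares of vectors, products $\circ$ and vector inequalities are coordinatewise. Let $Z$ and $M$ be the $N\times p$ matrices with entries $Z_{ik}$ and $M_{ik}=Z_{ik}^2-1$.

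Each $Z_{ik}$ is distributed as $\sqrt p\,u_{11}$, which is sub-Gaussian with an absolute constant and converges in law to a standard normal variable $G$. Since $\log p=o(n)$, the Bernstein and Hoeffding inequalities and a union bound give, for any nonrandom $|\omega_i|\le1$,
$$\max_k\Big|\frac1N\sum_{i\le N}\omega_iM_{ik}\Big|=o_p(1),\qquad \max_k\Big|\frac1N\sum_{i\le N}\omega_iZ_{ik}\Big|=o_p(1)\Big(\frac1N\sum_{i\le N}\omega_i^2\Big)^{1/2}.\tag{2}$$

**Lemma 1.** *With probability tending to one, and with nonrandom $o(\cdot)$ terms:*

*(a) $\|Z\|_{\rm op}+\|M\|_{\rm op}=o(\sqrt{Np})$;*

*(b) the empirical law of the $\xi_i$ is within Lévy distance $o(1)$ of the law of $\xi$;*

*(c) $\max_kN^{-1}\sum_{i\le N}Z_{ik}^2\le1+o(1)$;*

*(d) the empirical distribution functions of the $p$ columns $(Y_{ik})_{i\le N}$ are all uniformly within $o(1)$ of the continuous distribution function of $\xi G$, where $G$ is independent of $\xi$.*

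*Proof.* Part (b) follows from (C2), and (c) from (2). Part (d) follows from the Dvoretzky–Kiefer–Wolfowitz inequality, a union bound and Pólya's theorem.

For (a), a matrix $H$ with i.i.d. centered rows $H_i$ of covariance $\Gamma$ satisfies
$$E\|H\|_{\rm op}^4\le E\,\mathrm{tr}\{(HH^T)^2\}\le NE\|H_1\|^4+N^2\mathrm{tr}(\Gamma^2).$$
For both $Z$ and $M$ we have $E\|H_1\|^4=O(p^2)$. The entries of $\Gamma$ are $R_{kl}$ and $(2pR_{kl}^2-2)/(p+2)$, respectively. In both cases $\mathrm{tr}(\Gamma^2)=O(p\lambda_{\max}(R))=o(p^2)$. Markov's inequality gives (a). ∎

From now on we work on this event. Its properties persist when any two rows are deleted. Apart from Step 2 in Section 4.2, the arguments are deterministic and apply along arbitrary subsequences of samples, outliers and solutions. Their conclusions are therefore uniform in these choices.

For $\delta\in\mathbb R^p$ and a positive vector $w$ with $\sum_kw_k=1$, let $W=\mathrm{diag}(w)$ and
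$$U_i=U(W^{1/2}(Y_i-\delta)),\qquad c=\|W^{1/2}\delta\|,\qquad e=U(W^{1/2}\delta),$$
$$a=\frac1N\sum_{i\le N}U_i,\qquad q=\frac1N\sum_{i\le N}U_i^2.$$
A solution corresponds to $\delta=\hat\theta-\theta$ and $W\propto\hat D^{-1}$. We repeatedly use
$$\|U(x)-U(x')\|\le\frac{2\|x-x'\|}{\|x\|},\qquad \|x^2-x'^2\|_1\le\|x-x'\|\,\|x+x'\|.$$

**Lemma 2.** *If $\max_kw_k=O(1/p)$, then uniformly in $\delta$,*
$$\|a+g(c)e\|=o(1),\qquad \|q-(1-h(c))w-h(c)e^2\|_1=o(1).$$

*Proof.* Put $\phi_i=\arctan(c/\xi_i)$ and $V_i=\cos\phi_i\,W^{1/2}Z_i-\sin\phi_i\,e$, so that $U_i=U(V_i)$. Then
$$V_i^2=\cos^2\phi_i\,w+\sin^2\phi_i\,e^2+\cos^2\phi_i\,WM_i-\sin2\phi_i\;e\circ W^{1/2}Z_i,\tag{3}$$
and hence
$$\big|\|V_i\|^2-1\big|\le|w^TM_i|+|e^TW^{1/2}Z_i|.\tag{4}$$
Both $\|w\|$ and $\|W^{1/2}e\|$ are $O(p^{-1/2})$, so (a) shows that the average of (4) is $o(1)$. The left side of (4) bounds both $\|U_i-V_i\|$ and $\|U_i^2-V_i^2\|_1$. We may thus replace $U_i$ by $V_i$.

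Again by (a), uniformly over $|\omega_i|\le1$,
$$\Big\|\frac1N\sum\omega_iW^{1/2}Z_i\Big\|=o(1),\qquad \Big\|\frac1N\sum\omega_iWM_i\Big\|_1\le\frac{\|w\|\,\|M\|_{\rm op}}{\sqrt N}=o(1).$$
Finally, by (b) the averages of $\sin\phi_i$ and $\sin^2\phi_i$ converge to $g(c)$ and $h(c)$. The convergence is uniform in $c$, because the functions are monotone and their limits are continuous on $[0,\infty]$. ∎

**Lemma 3.** *Every solution has $\max_kw_k=O(1/p)$.*

*Proof.* By (c), $N^{-1}\sum_{i\le N}\|W^{1/2}Z_i\|^2\le2$ for every $w$. Together with (b), this shows that for each $\tau>0$ there is a constant $L_\tau$ such that $\|W^{1/2}Y_i\|\le L_\tau$ for at least $(1-\tau)N$ clean rows.

If $c\to\infty$ along a subsequence, it follows that $\|a+e\|\to0$. This contradicts $N\|a\|\le m$, which follows from (1). Hence $c=O(1)$, and at least $3N/4$ clean rows have $\|W^{1/2}(Y_i-\delta)\|\le L'$ for a constant $L'$.

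By (d), there is a constant $\ell'>0$ such that, for each $k$, at least $3N/4$ clean rows have $|Y_{ik}-\delta_k|\ge\ell'$. At least $N/2$ rows have both properties, so (1) gives $n/p\ge(N/2)w_k(\ell'/L')^2$. ∎

Define
$$A(c)=(1-\epsilon)(1-h(c)),\qquad B(c)=(1-\epsilon)h(c)+\frac{(1-\epsilon)^2}{\epsilon}g(c)^2,\qquad \kappa(c)=\frac{c^2A(c)}{B(c)}.$$
The function $A$ decreases and $A+B$ strictly increases. At $c_\epsilon$, the three functions equal $1-\rho_\epsilon$, $\rho_\epsilon$ and $\kappa_\epsilon$.

**Lemma 4.** *For every law of $\xi$ on $(0,\infty)$, $\kappa(c)$ is nondecreasing in $c>0$.*

*Proof.* With $J=(c^2+\xi^2)^{-1}$,
$$\frac1{\kappa(c)}=\frac{EJ}{E\xi^2J}+\frac{1-\epsilon}{\epsilon}\,\frac{(E\sqrt J)^2}{E\xi^2J}.$$
Write $E_fJ=E(fJ)/Ef$. The logarithmic derivatives of the two ratios with respect to $c^2$ are
$$E_{\xi^2J}J-E_JJ\qquad\text{and}\qquad E_{\xi^2J}J-E_{\sqrt J}J.$$
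The quotients of the weights, $\xi^2$ and $\xi^2\sqrt J$, increase with $\xi$, while $J$ decreases. Both derivatives are therefore nonpositive, by Chebyshev's association inequality. ∎

### 4.2 Proof of Theorem 1

Put $\psi(\kappa)=p^{-1}\sum_k\delta_k^2/(\kappa+\delta_k^2)$. This function is nonincreasing and satisfies $|\kappa\psi'(\kappa)|\le1/4$ for every $\delta$.

**Part (i).** We prove the bound more generally for *approximate solutions*, by which we mean sequences $(\delta,w)$ with
$$\max_kw_k=O(1/p),\qquad \Big\|\frac1n\sum_{i\le n}U_i\Big\|=o(1),\qquad \Big\|\frac1n\sum_{i\le n}U_i^2-\frac1p\mathbf 1\Big\|_1=o(1).$$
By Lemma 3, these include all solutions. We may assume $\delta\ne0$.

Let $b$ be the mean sign of the outliers. The location equation and Lemma 2 give
$$\epsilon b=(1-\epsilon)g(c)e+o(1).\tag{5}$$
Since $\|b\|\le1$, we obtain $c\le c_\epsilon+o(1)$.

The mean squared sign of the outliers is at least $b^2$. The scale equation, Lemma 2 and (5) therefore give
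$$A(c)w+B(c)e^2\le p^{-1}\mathbf 1+r,\qquad r\ge0,\quad\|r\|_1=o(1).$$
The $k$th coordinate on the left is $A(c)w_k\{1+\delta_k^2/\kappa(c)\}$. Dividing by the factor in braces and summing over $k$ yields
$$\psi(\kappa(c))\le1-A(c)+o(1).$$
By Lemma 4 and the monotonicity of $A$, this remains true when $c$ is replaced by $\max(c,c_\epsilon)$, which tends to $c_\epsilon$. Hence $\psi(\kappa_\epsilon)\le\rho_\epsilon+o(1)$.

**Part (ii).** Now let $\delta=y-\theta$.

*Step 1: choice of scales.* A subscript $N$ will indicate that the law of $\xi$ is replaced by the empirical law of the $\xi_i$. By (b) and the margin $\gamma$, there is a constant $c_1<c_\epsilon$ such that, for large $n$,
$$\psi(\kappa_N(c))<\frac{B_N(c)}{A_N(c)+B_N(c)}\quad\text{at }c=c_1.$$
Suppose $\delta\ne0$. As $c\downarrow0$, the right side tends to zero, while Lemma 4 keeps the left side at least $\psi(\kappa_N(c_1))>0$. So equality holds at some $c\in(0,c_1)$. With $A_N$ and $B_N$ evaluated there, set
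$$w_k=\frac{A_N+B_N}{p\,(A_N+B_N\delta_k^2/c^2)}.$$
The equality defining $c$ gives $\sum_kw_k=1$. Clearing denominators and summing then gives $\sum_kw_k\delta_k^2=c^2$, in agreement with our notation. If $\delta=0$, take $c=0$ and $w_k=1/p$. In both cases
$$A_Nw+B_Ne^2=p^{-1}(A_N+B_N)\mathbf 1.\tag{6}$$
Since $c\le c_1$, the number $A_N$ is bounded away from zero and $A_N+B_N$ is at most a constant less than one. In particular, $w_k$ and $h_N(c)e_k^2$ are $O(1/p)$, uniformly in $k$.

*Step 2: every column has spare capacity.* The pair $(\delta,w)$ depends only on the $\xi_i$, on which we now condition. Lévy's inequality states that an $L$-Lipschitz function $f$ on the sphere satisfies
$$P(|f-Ef|>t)\le2\exp(-Cpt^2/L^2)$$
for an absolute constant $C>0$ (Vershynin 2018, Section 5.1).

As functions of $u_i$, both $\|W^{1/2}Z_i\|$ and $e^TW^{1/2}Z_i$ have $L^2=O(\lambda_{\max}(R))$. The first has mean square one and the second has mean zero. By (C3), a union bound and (4),
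$$\max_{i\le N}\big|\|V_i\|-1\big|=o_p(1).$$
Next, (2), (3) and the bounds after (6) give, uniformly in $k$,
$$\frac1N\sum_{i\le N}V_{ik}=-g_N(c)e_k+o_p(p^{-1/2}),$$
$$\frac1N\sum_{i\le N}V_{ik}^2=(1-h_N(c))w_k+h_N(c)e_k^2+o_p(p^{-1}).$$
For the cross term in (3) we used $N^{-1}\sum\sin^22\phi_i\le4h_N(c)$.

Since $U_i=V_i/\|V_i\|$ and the second average is $O_p(1/p)$, the same expansions hold for $a_k$ and $q_k$. Thus (6) yields, uniformly in $k$,
$$(1-\epsilon)q_k+\frac{(1-\epsilon)^2}{\epsilon}a_k^2=\frac{A_N+B_N+o_p(1)}{p}.\tag{7}$$

*Step 3: an exact solution.* We may assume that $m$ is even. Otherwise, give one outlier the sign $p^{-1/2}\mathbf 1$ and count it among the clean rows, which does not affect (7).

Let $m_2=2\lceil n/p\rceil=o(n)$ and $m_1=m-m_2$, and put
$$b=-Na/m_1,\qquad f_k=n/p-Nq_k-m_1b_k^2.$$
By Step 2 and $c\le c_1$, with probability tending to one we have $\|b\|<1$ and $0<f_k\le n/p$ for all $k$. Also $\sum_kf_k=m-m_1\|b\|^2$.

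Take a vertex $x$ of the polytope
$$\{x:\ x^Tb=0,\ \ m_1x_k^2\le f_k\text{ for all }k\}.$$
At least $p-1$ of its coordinates attain their bounds, so
$$m_1\|x\|^2\ge\sum_kf_k-n/p\ge m_1(1-\|b\|^2).$$
Shrink $x$ until $\|x\|^2=1-\|b\|^2$, and set $z_k=\{(f_k-m_1x_k^2)/m_2\}^{1/2}$. Then $b+x$, $b-x$ and $z$ are unit vectors.

Let $v_1,\dots,v_m$ consist of $m_1/2$ copies of each of $b\pm x$ and $m_2/2$ copies of each of $\pm z$. They satisfy
$$\sum_jv_j=-Na,\qquad \sum_jv_{jk}^2=n/p-Nq_k.$$
For every $t>0$, outliers at $y+tW^{-1/2}v_j$ therefore make $(y,W^{-1})$ a solution of (1).

*Step 4: all other solutions.* We claim that there is a constant $K$ with the following property for large $n$. If all outliers lie within $\eta_0$ of $y$ in the maximum norm, then every solution $(\delta',w')$ has
$$\tau:=\|W'^{1/2}(\delta-\delta')\|\le K\eta_0.$$

Otherwise $\eta_0/\tau\to0$ along a subsequence. All outlier signs then equal $v+o(1)$, where $v=U(W'^{1/2}(\delta-\delta'))$. By (5), $c'\to c_\epsilon$ and $v=e'+o(1)$. The scale equation and Lemma 2 give
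$$\|(1-\rho_\epsilon)w'+\rho_\epsilon e'^2-p^{-1}\mathbf 1\|_1=o(1).$$
Moreover $W'^{1/2}\delta=c'e'+\tau v$, so $e'=W'^{1/2}\delta/(c'+\tau)+o(1)$. Since $c'+\tau\ge c'$,
$$p^{-1}\le(1-\rho_\epsilon)w_k'(1+\delta_k^2/\kappa')+r_k,$$
where $\kappa'=c'^2(1-\rho_\epsilon)/\rho_\epsilon\to\kappa_\epsilon$ and $\|r\|_1=o(1)$. Dividing by $1+\delta_k^2/\kappa'$ and summing gives $\psi(\kappa_\epsilon)\ge\rho_\epsilon-o(1)$. This contradicts the hypothesis and proves the claim.

Now fix $n$ and let $t\to0$ in Step 3, so that $\eta_0\to0$. At any solution, the weighted residuals of the outliers have norm at most $(K+1)\eta_0$. Those of the clean rows have norm at least
$$\min_{i\le N,\,k}|X_{ik}-y_k|-K\eta_0,$$
and this minimum is almost surely positive. In the weighted average that represents $\hat\theta$, the total weight of the clean rows therefore tends to zero. Hence $\hat\theta\to y$, uniformly over the solutions. ∎

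### 4.3 Proof of Theorem 2

Let $U_i^0=U(W^{1/2}X_i)$, and let $\bar U^0$ be their mean. Then
$$\tilde R_n\ge\frac{n\|\bar U^0\|^2-1}{n-1},$$
with equality if no $X_i$ is zero. Part (ii) follows from Theorem 1(ii) with $y=0$.

If (i) fails, then $\bar U^0\to0$ along a subsequence. For all vectors $x$ and $x'$,
$$\{U(x)-U(x')\}^T(x-x')\ge\tfrac12(\|x\|+\|x'\|)\,\|U(x)-U(x')\|^2,$$
with equality when both are nonzero. Apply this to $x=W^{1/2}X_i$ and $x'=W^{1/2}(X_i-\hat\theta)$, and use $\|x\|+\|x'\|\ge\|W^{1/2}\hat\theta\|$. Averaging and using $\sum_iU_i=0$, we get
$$\frac1n\sum_{i\le n}\|U_i^0-U_i\|^2\le2\|\bar U^0\|\to0.$$
When $\hat\theta=0$ this bound is trivial.

Thus $(-\theta,w)$ is an approximate solution. The proof of Theorem 1(i) gives $\Psi_\epsilon(\theta)\le\rho_\epsilon+o(1)$, a contradiction. ∎

### 4.4 Proof of Theorem 3

**Part (i).** The counting below adapts the trace argument behind the breakdown bound of Maronna (1976). By equivariance, $\hat D_{ij}$ and $\hat\sigma_n$ do not depend on $\mu$.

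Fix $i<j$. Normalize $W\propto\hat D_{ij}^{-1}$ by $\sum_{k\notin S}w_k=1$, and write $w(S)=\sum_{k\in S}w_k$. The $n-2$ fitted signs have total squared mass $(n-2)s/p$ on $S$. At least $m-2$ perturbed rows and at least $m-2$ unperturbed rows remain in the sample. Each of these groups therefore contains a row whose sign has squared mass at most $\beta$ on $S$.

Since $\hat\theta_{ij}$ lies in the convex hull of the data, every weighted residual has norm at most $L$ outside $S$. The two selected residuals thus have norm at most $L\sqrt{\beta/(1-\beta)}$ on $S$. The two rows differ by at least $T-L\ge T/2$ in every coordinate of $S$. Consequently,
$$\sqrt{w(S)}\le\frac{4L}{T}\sqrt{\frac{\beta}{1-\beta}}.$$

Every weighted uncentered observation has norm at least $\ell$. Adding $\mu$ therefore changes its sign by at most $2\|\mu\|_\infty\sqrt{w(S)}/\ell$. The $(i,j)$ term of $R_n$ changes by at most twice this amount, which is the stated bound.

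**Part (ii).** Let $S$ be the set of indices in the hypothesis, and return to the normalization $\sum_kw_k=1$. Lemmas 2 and 3, and the bound $c\le c_\epsilon+o(1)$, hold uniformly over the leave-two-out solutions. Summing the scale equation over $S$ gives
$$\rho_\epsilon+\gamma\le(1-\epsilon)\{w(S)+h(c_\epsilon)\}+\epsilon+o(1).$$
Hence $w(S)\ge\gamma/2$ and $\|W^{1/2}\theta\|\ge K_n\sqrt{\gamma/2}$ for large $n$.

By (b) and (c), all but $o(N)$ clean rows have $\|Y_i\|\le\sqrt{pK_n}$. For these rows Lemma 3 gives $\|W^{1/2}Y_i\|=O(\sqrt{K_n})$, so $U(W^{1/2}X_i)=U(W^{1/2}\theta)+o(1)$ uniformly.

A pair of such rows has inner product $1-o(1)$, and any other pair has inner product at least $-1$. Therefore
$$R_n\ge2(1-\epsilon)^2-1-o(1),$$
and the constant is positive because $\epsilon<1-2^{-1/2}$. ∎

### 4.5 Proof of Proposition 1

Take $W\propto\check D^{-1}$ and $\delta=\check\theta-\theta$. The clean observations are almost surely distinct, so the subgradient condition at the minimizer gives $N\|a\|\le m+1$. If $\max_kw_k=O(1/p)$, Lemma 2 then gives $c\le c_\epsilon+o(1)$.

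For $\check D=D$ we have $c^2=\|\delta\|^2/p$, which proves the upper bound. Conversely, take any $\delta$ with $c\le c_\epsilon-\gamma$. Lemma 2 gives $N\|a\|<m$ for large $n$, so there are $m$ unit vectors with sum $-Na$. Outliers in these directions from $\theta+\delta$ make the signs about that point sum to zero, and so make it a minimizer.

If instead $c\ge c_\epsilon+\gamma$, the mean sign about $\theta+\delta$ has norm at least $(1-\epsilon)g(c_\epsilon+\gamma)-\epsilon-o(1)$, whatever the outliers. Taking $\delta=-\theta$ in these two cases gives the known-scale threshold used in Section 3.

For the median absolute deviations, (d) and $\epsilon<1/2$ provide constants $0<\ell'<L'$ with two properties. In every column, more than half of the $n$ entries lie within $L'$ of $\theta_k$, and every interval of length $2\ell'$ contains fewer than half of them. Each median absolute deviation therefore lies in $[\ell',2L']$. Thus all $pw_k$ lie between two positive constants, and $\|\delta\|^2/p=O(c^2)=O(1)$. ∎
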